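\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Exact Threshold Policies and Sharp Power Tradeoffs for the Age of Incorrect Information under Instant Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age of Incorrect Information (AoII) charges a remote monitor for both the size and the duration of its error. Chen and Ephremides showed that, for a birth--death model of the error with step probability $p\le1/3$, a mixture of two threshold policies minimizes AoII under a power budget $\alpha$. We keep their link: attempts succeed independently with probability $p_s$, delivery is instant, and the receiver holds the last update. We allow any finite irreducible Markov source with positive self-transition probabilities, and any positive integer mismatch between distinct states. We prove that one threshold policy, randomized in at most one state, is optimal, and that it can be read exactly from a linear program of explicit size. We then determine the optimal AoII in two limits. For a fixed source and $\alpha\to0$, the gain over the best constant estimate is asymptotic to an explicit multiple of $\alpha\ln(1/\alpha)$. For the symmetric walk on a ring or path of diameter $N-1$, with $0<p<1/2$ and $p_s$ fixed, $\alpha\to0$ and $N^2\alpha\to\infty$, the optimal AoII is asymptotic to $C_*\sqrt{2p}\,(p_s\alpha)^{-3/2}$, where $0.0537<C_*<0.0648$. Finally, instant delivery cannot be dropped. With a delay of one slot, there are a seven-state source and a budget for which no threshold policy is optimal. This answers a question of Bountrogiannis et al.
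\end{abstract}

\section{Introduction}
A controller that acts on remote measurements is harmed when its picture of the plant is wrong, and the harm grows while the error lasts. The Age of Information \cite{aoi} records only how old the latest measurement is. The Age of Incorrect Information (AoII) \cite{aoii} grows only while the receiver is in error, and it can be weighted by the size of the error.

Chen and Ephremides \cite{ce} minimized such a weighted AoII over an unreliable channel with a limit on the transmission rate. Their main result, \cite[Thm.~2]{ce}, is that a mixture of two deterministic threshold policies is optimal. It concerns one birth--death chain with step probability $p\le1/3$, obtained from their source by a simplifying assumption at the boundary. The policies are approached by truncation, value iteration and bisection, with convergence guaranteed in the limit. The dependence of the thresholds and of the optimal AoII on the budget is studied numerically.

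Later work turned to general sources. Cosandal, Akar and Ulukus \cite{ctmc} showed that, in continuous time and for the unweighted AoII, thresholds depending on the source state and the estimate are optimal. In discrete time they optimized over thresholds that depend on the estimate alone \cite{dual}. Luo and Pappas \cite{luo} proved a switching structure for the related age of consecutive error. The closest work is that of Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis \cite{harq}, who treat general discrete-time sources with unweighted AoII, a one-slot delay and hybrid ARQ. They show that a mixture of two stationary policies is optimal, approximate it by truncation, and leave open whether threshold policies are optimal.

Tradeoffs between rate and other measures of estimation quality are studied in \cite{cm,pareto,sun}. For example, the least mean-square error of a Wiener process is inversely proportional to the sampling rate when that rate is small \cite{sun}. We know of no corresponding law for the weighted AoII.

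For finite irreducible sources with positive self-transition probabilities and integer mismatch, this paper contributes the following. 1) Under instant delivery, an optimal threshold policy is obtained exactly from a finite linear program (Theorem~\ref{th-opt}). This covers both the chain and the unsimplified source of \cite{ce}, for all $0<p<1/2$. 2) With a one-slot delay, threshold policies can fail to be optimal (Theorem~\ref{th-delay}). 3) Under instant delivery, we find the leading term of the gain from a small budget (Theorem~\ref{th-low}) and, for the chain of \cite{ce}, every threshold up to a bounded error (Corollary~\ref{co-thr}). 4) For large symmetric walks under instant delivery, we prove an $\alpha^{-3/2}$ law with a universal constant (Theorem~\ref{th-large}).

Several tools are classical: the vanishing discount method \cite{sen89}, linear programs for average cost and the comparison of policies through relative values \cite{put}, and the fact that one constraint needs randomization in only one state \cite{ross,sen93}. Merging the large AoII values is used in \cite{ce,harq} to evaluate a given policy. Here we bound the thresholds in advance, so that merging can be used for the optimization itself.

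Section~\ref{sec-sys} sets up the model. Section~\ref{sec-opt} develops the results, and Section~\ref{sec-num} evaluates them on examples. The longer proofs are in the appendices.

\section{System Overview}\label{sec-sys}
\subsection{Communication Model}
The source $\{X_t\}$ is an irreducible Markov chain on a finite set $\cS$, $|\cS|\ge2$, with transition matrix $P$ and stationary law $\pi$. We assume throughout that
\[
\delta\triangleq\min_xP_{xx}>0.
\]
Let $\tau_y=\min\{t\ge1:X_t=y\}$, and let $t_*$ be an integer with $\E_x\tau_y\le t_*$ for all $x,y$.

In slot $t$ the transmitter observes $X_t$ and either attempts to send it ($a_t=1$) or idles ($a_t=0$). An attempt is delivered at once with probability $p_s\in(0,1]$, independently of everything else, and we put $p_f=1-p_s$. The receiver holds the last delivered value, which the transmitter knows through feedback. We write $\hat X_t$ for the value held at the start of slot $t$.

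\subsection{Age of Incorrect Information}
The mismatch is a function $g:\cS^2\to\{0,1,\dots,G\}$ with $g(x,y)=0$ exactly when $x=y$. The AoII $\Delta_t$ is the sum of $g(X_i,\hat X_i)$ over the slots $i\le t$ that follow the last moment at which the estimate was correct.

Two sources serve as examples. Fix $N\ge2$, $M=N-1$ and $0<p<1/2$, and take the walk on $\mathbb Z$ that steps by $+1$, $-1$, $0$ with probabilities $p$, $p$, $1-2p$.
\begin{itemize}
\item The \emph{ring source} is this walk modulo $2M$, with $g$ the cyclic distance.
\item The \emph{path source} is the ring folded onto $\{1,\dots,N\}$, with $g(x,y)=|x-y|$. It leaves an endpoint with probability $2p$.
\end{itemize}
The path is the source described in \cite{ce}. The mismatch chain analyzed there has transition probabilities
\begin{equation}\label{eq-Q}
Q_{d,d}=1-2p,\qquad Q_{d,d\pm1}=p\quad(0<d<M),\qquad Q_{0,1}=Q_{M,M-1}=2p.
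\end{equation}
This is exactly the mismatch of the ring, so the problem solved in \cite{ce} is the ring problem.

\subsection{System Dynamic}
The state is $z_t=(X_t,\hat X_t,\Delta_t)$, and $z_0=(x_0,x_0,0)$. A delivery replaces $z=(x,y,\Delta)$ by $(x,x,0)$. The source then moves, and the effect of this move on a function $u$ is
\[
(\mathcal Pu)(x,y,\Delta)=P_{xy}\,u(y,y,0)+\sum_{x'\ne y}P_{xx'}\,u\big(x',y,\Delta+g(x',y)\big).
\]

Two bounds will be used often. If the source visited every state in the last $2t_*j$ slots, then $\Delta_t\le2Gt_*j$. Since $\Pr_x(\tau_y>2t_*)\le1/2$, every policy satisfies
\begin{equation}\label{eq-tail}
\Pr(\Delta_t>2Gt_*j)\le|\cS|2^{-j},\qquad j=0,1,\dots
\end{equation}
Next, a term added to the AoII stays there at most until the source next visits the estimate. Hence, for any stopping time $\rho$ and any initial state,
\begin{equation}\label{eq-sum}
\E\sum_{t=1}^{\rho}\Delta_t\le t_*(\Delta_0+G\,\E\rho).
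\end{equation}
The same observation gives the average AoII when the estimate is frozen at $y$:
\begin{equation}\label{eq-D}
D_y=\sum_x\pi(x)\,g(x,y)\,\E_x\tau_y\le Gt_*.
\end{equation}
Let $D_*=\min_yD_y$ and $\cB=\{y:D_y=D_*\}$. Delivering one value in $\cB$ and then staying silent achieves $D_*$ at rate zero.

\subsection{Problem Formulation}
A policy $\phi$ may use the whole past and private randomness. Put
\[
\bar\Delta_\phi=\limsup_{t\to\infty}\frac1t\sum_{i<t}\E_\phi\Delta_i,\qquad
\bar R_\phi=\limsup_{t\to\infty}\frac1t\sum_{i<t}\E_\phi a_i .
\]
For a budget $\alpha\in(0,1)$, the problem is
\begin{equation}\label{eq-prob}
\bar\Delta^*(\alpha)=\inf\{\bar\Delta_\phi:\bar R_\phi\le\alpha\}.
\end{equation}
A \emph{threshold policy} transmits exactly when $x\ne y$ and $\Delta\ge n_{xy}$. By \eqref{eq-tail}, the time-averaged laws of $(z_t,a_t)$ under any stationary policy converge to a stationary law, and the first moments converge too. Expectations without a time index refer to this law.

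\section{Problem Optimization}\label{sec-opt}
\subsection{Lagrangian Approach}
Charge a price $\lambda\ge0$ for each attempt. Let $H$ be the relative value of a state after the channel has acted, and let $h(x)=H(x,x,0)$. For $z=(x,y,\Delta)$, the Bellman equation is
\begin{equation}\label{eq-bell}
\theta+H=\mathcal PV,\qquad V(z)=\Delta+H(z)-\Gamma(z)^+,\qquad \Gamma(z)=p_s[H(z)-h(x)]-\lambda .
\end{equation}
Thus $\Gamma$ is the advantage of transmitting.

\begin{lemma}[Bounds on the relative value]\label{le-bell}
For each $\lambda\ge0$, \eqref{eq-bell} has a solution with $0\le\theta\le D_*$, $\min_xh(x)=0$, and
\[
h(x)\le\frac{\lambda+Gt_*^2}{p_s},\qquad H(x,y,\Delta)\ge\delta\Delta-Gt_*^2 .
\]
For $x\ne y$, it satisfies $\delta\le H(x,y,\Delta+1)-H(x,y,\Delta)\le t_*$.
\end{lemma}
\begin{proof}
We establish the bounds with discounting and pass to the limit. See Appendix~\ref{ap-bell}.
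\end{proof}

\subsection{Structural Results}
\begin{proposition}[Threshold structure]\label{pr-str}
Every policy satisfies
\begin{equation}\label{eq-gap}
\limsup_{t\to\infty}\frac1t\sum_{i<t}\E[\Delta_i+\lambda a_i]
=\theta+\limsup_{t\to\infty}\frac1t\sum_{i<t}\E\big[\Gamma(z_i)^+-a_i\Gamma(z_i)\big].
\end{equation}
For $x\ne y$, $\Gamma$ is strictly increasing in $\Delta$, and
\begin{equation}\label{eq-Glow}
\Gamma(x,y,\Delta)\ge p_s\delta\Delta-2Gt_*^2-2\lambda .
\end{equation}
The policy $\psi_\lambda$ that transmits exactly when $\Gamma>0$ is therefore a threshold policy, and it attains the least Lagrangian cost $\theta=\theta(\lambda)$.
\end{proposition}
\begin{proof}
Given the past and $a_i$, the mean of $V(z_{i+1})$ is $\theta+H(z_i)-a_i(\Gamma(z_i)+\lambda)$. Hence
\[
\E[\Delta_i+\lambda a_i-\theta+V(z_{i+1})-V(z_i)]=\E[\Gamma(z_i)^+-a_i\Gamma(z_i)]\ge0 .
\]
Since $V$ grows at most linearly, $\E V(z_i)$ is bounded by \eqref{eq-tail}, and summing gives \eqref{eq-gap}. The other claims follow from Lemma~\ref{le-bell}.
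\end{proof}

\subsection{Expected Transmission Rate}
To use \eqref{eq-Glow} we need a price that is known to enforce the budget. With the estimate frozen at $y$ and initial state $(x,y,\Delta)$, define
\[
F(x,y,\Delta)=\E\sum_{t=1}^{\tau_y}(\Delta_t-D_y)=(\E_x\tau_y-1)\Delta+b_{xy},
\]
where $b_{xy}$ does not depend on $\Delta$. The renewal-reward theorem gives $F(y,y,0)=0$. Also set
\begin{equation}\label{eq-m}
k=\Big\lceil\log_2\frac{|\cS|}{\alpha}\Big\rceil,\qquad
\Lambda=Gt_*^2(2k+6),\qquad
m=\Big\lceil\frac{4Gt_*^2(k+4)}{p_s\delta}\Big\rceil .
\end{equation}

\begin{proposition}[Savings and rate]\label{pr-rate}
Every stationary policy satisfies
\begin{equation}\label{eq-save}
\bar\Delta=\E D_{\hat X}-p_s\,\E[aF(z)].
\end{equation}
The rate of $\psi_\Lambda$ is below $\alpha$. For $\lambda\le\Lambda$, we have $\Gamma>0$ whenever $\Delta\ge m$.
\end{proposition}
\begin{proof}
Conditioning on one step gives $\mathcal P(\Delta+F)=D_y+F$, and a delivery sets $F$ to zero. In the stationary law this reads $\bar\Delta+\E F=\E D_{\hat X}+\E[(1-p_sa)F]$, which is \eqref{eq-save}.

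Suppose that $\psi_\lambda$ has rate $R\ge\alpha$. By \eqref{eq-tail},
\[
\E[a\Delta]\le2Gt_*kR+\E(\Delta-2Gt_*k)^+\le2Gt_*kR+4Gt_*|\cS|2^{-k}\le Gt_*(2k+4)R .
\]
By \eqref{eq-sum}, $F\le t_*\Delta+Gt_*^2$. Thus $D_*\ge\theta=\bar\Delta+\lambda R\ge D_*+R[\lambda-Gt_*^2(2k+5)]$, which forces $\lambda<\Lambda$. The last claim follows from \eqref{eq-Glow}.
\end{proof}

\subsection{Exact Finite-State Reduction}
Call a policy \emph{admissible} if it idles when $\Delta=0$ and transmits when $\Delta\ge m$. The capped state $(x,y,\min\{\Delta,m\})$ is a finite controlled Markov chain. Denote its kernel by $P^{(m)}$.

The part of the AoII above the cap is paid for in advance. For $x\ne y$, let $L(x,y)$ be the mean number of slots for which a unit of AoII persists under constant transmission. It is the unique solution of
\[
L(x,y)=1+p_f\sum_{x'\ne y}P_{xx'}L(x',y).
\]
For a capped state $z=(x,y,\Delta)$, put
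\[
c(z,a)=\Delta+(1-p_sa)\sum_{x'\ne y}P_{xx'}\big(\Delta+g(x',y)-m\big)^+L(x',y).
\]
With one variable $\xi(z,a)\ge0$ for each capped state and admissible action, consider
\begin{equation}\label{eq-lp}
\begin{aligned}
\text{minimize}\quad&\sum_{z,a}\xi(z,a)c(z,a)\\
\text{subject to}\quad&\sum_a\xi(z',a)=\sum_{z,a}\xi(z,a)P^{(m)}(z'\mid z,a)\quad\text{for all }z',\\
&\sum_{z,a}\xi(z,a)=1,\qquad\sum_z\xi(z,1)\le\alpha .
\end{aligned}
\end{equation}

\subsection{Optimal Policy}
\begin{theorem}[Optimal policy]\label{th-opt}
In the model of Section~\ref{sec-sys}, for every $\alpha\in(0,1)$, the value of \eqref{eq-lp} equals $\bar\Delta^*(\alpha)$. Let $\xi$ be an optimal vertex. Let $n_{xy}$ be the least $\Delta$ with $\xi((x,y,\Delta),1)>0$, or $m$ if there is none.
\begin{itemize}
\item At most one state $z$ has both $\xi(z,0)>0$ and $\xi(z,1)>0$, and it has the form $(x,y,n_{xy})$.
\item The threshold policy $(n_{xy})$, changed in that state to transmit with probability $\xi(z,1)/(\xi(z,0)+\xi(z,1))$, is optimal for \eqref{eq-prob}.
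\item This policy either has rate exactly $\alpha$ or is optimal without the constraint.
\end{itemize}
For the ring source, the same holds with states $(d,\Delta)$ and thresholds $n_d$.
\end{theorem}
\begin{proof}
Proposition~\ref{pr-rate} confines the multiplier of \eqref{eq-lp} to $[0,\Lambda]$, where the cap loses nothing. See Appendix~\ref{ap-opt}.
\end{proof}

\begin{remark}
The program has at most $2|\cS|^2m$ variables. For rational data, an optimal vertex can be found exactly in time polynomial in $m$ and the input length \cite{gls}. For the ring and the path one may take $G=M$, $\delta=1-2p$ and $t_*=\lceil N^2/p\rceil$. For $p\le1/3$, \cite{ce} also shows that $n_d$ is non-increasing in $d$. We do not claim this ordering at every budget for larger $p$.
\end{remark}

In the \emph{delayed model}, a packet needs one slot to arrive. A delivery then replaces $(x,y,\Delta)$ by $(x,x,\Delta)$, so it clears the AoII only if the source stays at $x$. With $g(x,y)=1$ for $x\ne y$, this is the model of \cite{harq} with a constant decoding probability.

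\begin{theorem}[Failure under delay]\label{th-delay}
Consider the delayed model with $p_s=1/2$ and $g(x,y)=1$ for $x\ne y$. Let the source follow the directed cycle $1\to2\to\dots\to7\to1$, advancing with probability $1/5$ from state $1$ and $1/4$ from every other state, and staying otherwise. There is a budget $\alpha>0$ for which no threshold policy is optimal. No mixture of threshold policies that is redrawn when $\Delta=0$ is optimal either. This remains true if thresholds may be infinite or may depend on the retransmission count of \cite{harq}.
\end{theorem}
\begin{proof}
At a high price, with source $1$ and estimate $2$, it is strictly best to transmit at some small AoII and to idle at a larger one. See Appendix~\ref{ap-delay}.
\end{proof}

Every diagonal entry of this source is at least $3/4$. So the failure occurs even when the diagonal entry is the largest in each row, as in the experiments of \cite{harq}.

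\subsection{Optimal AoII}
We return to instant delivery. For $x\ne y$, let $\cS_{xy}$ be the set of states other than $y$, including $x$, from which the source can reach $x$ without visiting $y$. The spectral radius of
\begin{equation}\label{eq-tilt}
\big(P_{uv}e^{\gamma g(v,y)}\big)_{u,v\in\cS_{xy}}
\end{equation}
lies in $(0,1)$ at $\gamma=0$ and increases strictly to infinity. Let $\gamma_{xy}>0$ be the point where it equals one. Put
\[
w(y,x)=\begin{cases}(\E_x\tau_y-1)/\gamma_{xy},&y\in\cB,\\0,&y\notin\cB,\end{cases}
\qquad
W=\max\frac1j\sum_{i=1}^jw(y_i,y_{i+1}).
\]
The maximum is over all $j\ge2$ and distinct $y_1,\dots,y_j\in\cS$, with $y_{j+1}=y_1$. Note that $W>0$.

\begin{theorem}[Small budgets]\label{th-low}
Fix the source, mismatch and channel of Section~\ref{sec-sys}. As $\alpha\to0$,
\[
\bar\Delta^*(\alpha)=D_*-p_sW\alpha\ln(1/\alpha)+o\big(\alpha\ln(1/\alpha)\big).
\]
If $P_{uv}>0$ implies $P_{vu}>0$, the error term is $O(\alpha)$.
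\end{theorem}
\begin{proof}
A rare delivery can be timed for an AoII of about $\ln(1/\alpha)/\gamma_{xy}$, and the changes of the estimate form a circulation. See Appendix~\ref{ap-low}.
\end{proof}

For the ring, let $\gamma$ be the point where $(Q_{d,j}e^{\gamma j})_{1\le d,j\le M}$ has spectral radius one. Define $\kappa>0$ by $\cosh\kappa=1+p_s/(2pp_f)$, and put
\[
\eta_d=\frac{p_f}{p_s}\Big(1-\frac{\cosh(\kappa(M-d-1))}{\cosh(\kappa(M-d))}\Big)\quad(d<M),\qquad\eta_M=-\frac1{2p}.
\]
If $p_f=0$, take $\eta_d=0$ for $d<M$. Finally, let $\omega_d=d(d+1)/(2p)-1+d\eta_d$.

\begin{corollary}[Thresholds of the ring]\label{co-thr}
For the ring source with $N$, $p\in(0,1/2)$ and $p_s$ fixed, as $\alpha\to0$,
\[
\bar\Delta^*(\alpha)=\frac{M(5M^2+1)}{24p}-\frac{p_s\omega_M}{\gamma}\,\alpha\ln\frac1\alpha+O(\alpha).
\]
There is an optimal threshold policy, randomized in at most one state, with
\[
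n_d=\frac{\omega_M}{\gamma\,\omega_d}\ln\frac1\alpha+O(1),\qquad1\le d\le M .
\]
\end{corollary}
\begin{proof}
Up to a bounded error, the AoII can be held constant in the Bellman equation, which is then solved explicitly. See Appendix~\ref{ap-thr}.
\end{proof}

A different law holds when updates arrive long before the walk can cross its state space. Let $B$ be a standard Brownian motion started at $0$. Let $A_t$ be the integral of $|B|$ from the last zero before $t$ up to $t$, and let $I_t=\int_0^tA_u\,du$. Define
\[
C_*=\inf_\tau\frac{\E I_\tau}{(\E\tau)^{5/2}} .
\]
The infimum is over bounded stopping times with $\E\tau>0$, in any filtration for which $B$ is a Brownian motion.

\begin{theorem}[Large sources]\label{th-large}
Fix $p\in(0,1/2)$ and $p_s\in(0,1]$. For both the ring and the path source with instant delivery, if $\alpha\to0$ and $N^2\alpha\to\infty$, then
\[
\bar\Delta^*(\alpha)=(C_*+o(1))\sqrt{2p}\,(p_s\alpha)^{-3/2}.
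\]
With $\Gamma_{\!E}$ denoting Euler's gamma function,
\[
0.0537<\frac3{16}\Big(\frac{\Gamma_{\!E}(4/3)}{\Gamma_{\!E}(2/3)}\Big)^3\le C_*\le\frac1{4\sqrt6\,\Gamma_{\!E}(2/3)^{3/2}}<0.0648 .
\]
\end{theorem}
\begin{proof}
The time between deliveries converges to a Brownian stopping problem, whose value we bound by excursion theory. See Appendix~\ref{ap-large}.
\end{proof}

\begin{corollary}[All sizes and budgets]
For the ring and the path with instant delivery, $\bar\Delta^*(\alpha)=\Theta(\min\{N^3,\alpha^{-3/2}\})$ for all $N\ge2$ and $\alpha\in(0,1)$. The constants depend only on $p\in(0,1/2)$ and $p_s$.
\end{corollary}
\begin{proof}
Theorem~\ref{th-large} gives constants $K_0,\alpha_0$ such that the claim holds for $K_0/N^2\le\alpha\le\alpha_0$. In every slot $t\ge1$ the estimate is wrong with probability at least $\min\{2p,1-2p\}$. Hence $\min\{2p,1-2p\}\le\bar\Delta^*(\alpha)\le Gt_*=O(N^3)$. These bounds cover $N^2<K_0/\alpha_0$. For larger $N$, combine them with monotonicity in $\alpha$ and the estimates at $\alpha=K_0/N^2$ and $\alpha=\alpha_0$.
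\end{proof}

\section{Numerical Results}\label{sec-num}
The values below are evaluations of exact formulas. No simulation is involved.

\paragraph{The mixing coefficient}
In \cite[Thm.~2]{ce}, one of the two policies is drawn at each visit to $(0,0)$, with a probability that interpolates their rates linearly. This omits their mean return times, which can differ. Take $N=2$, $p=1/8$, $p_s=1$ and $\alpha=1/5$. At $\lambda=5/2$, \eqref{eq-bell} is solved by $\theta=7/8$ and $H(1,\Delta)=(3\Delta+7)/4$. The two policies thus have thresholds $1$ and $2$. Their rates are $1/4$ and $3/20$, and their mean return times are $4/3$ and $20/13$.

Linear interpolation prescribes a fair coin, which gives rate $11/56<\alpha$ and AoII $43/112$. The policy of Theorem~\ref{th-opt} transmits at $\Delta=1$ with probability $5/9$. It has rate $1/5$ and the smaller AoII $3/8$.

\paragraph{Shape of the thresholds}
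For $N=7$ and $p=p_s=0.2$,
\[
(\omega_1,\dots,\omega_6)\approx(6.62,\ 19.24,\ 36.82,\ 58.93,\ 81.69,\ 89).
\]
By Corollary~\ref{co-thr}, $n_1/n_6$ tends to about $13.4$ as $\alpha\to0$.

\paragraph{Effect of the boundary}
In the regime of Theorem~\ref{th-large}, the ring and the path have the same leading term. For a fixed size and a small budget they differ substantially. With $N=7$ and $p=0.2$, \eqref{eq-D} gives $D_*=226.25$ for the ring and $D_*=28.75$ for the path.

\section{Conclusion}
Under instant delivery, the power-constrained AoII problem is exactly a finite linear program for every finite irreducible source with positive diagonal and integer mismatch. Its solution is a threshold policy randomized in at most one state, and a delay of one slot can destroy this structure. A small budget lowers the AoII of a fixed source by order $\alpha\ln(1/\alpha)$, while large symmetric walks obey an $\alpha^{-3/2}$ law. A closed form for $C_*$ remains to be found.

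\appendices
\section{Proof of Lemma \ref{le-bell}}\label{ap-bell}
For $0<\beta<1$, let $H_\beta(z)$ be the least value of $\E\sum_{t\ge1}\beta^t(\Delta_t+\lambda a_t)$ given $z_0=z$ and $a_0=0$. The discounted optimality equation is $H_\beta=\beta\mathcal PV_\beta$, where $V_\beta$ is formed from $H_\beta$ as in \eqref{eq-bell}. Let $v_\beta=\min_xH_\beta(x,x,0)$, attained at $x^*$. Staying silent at an estimate in $\cB$ shows that $\limsup_{\beta\to1}(1-\beta)v_\beta\le D_*$.

Regard a policy as a function of the source path, the channel outcomes and private randomness. For $x\ne y$, its cost is affine in the initial AoII, with slope between $\beta\delta$ and $t_*$. The increments of the infimum $H_\beta$ lie in the same range.

For an upper bound, transmit only when the source is at $x^*$, until the first delivery. This takes $1/p_s$ attempts and at most $t_*/p_s$ slots on average. By \eqref{eq-sum},
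\[
H_\beta(z)-v_\beta\le t_*\Delta+(\lambda+Gt_*^2)/p_s .
\]
For a lower bound, note that $\E\Delta_1\ge\delta\Delta$. Under any policy, the estimate becomes correct in some slot no later than $\tau_y$. Hence
\[
H_\beta(z)-v_\beta\ge\beta\delta\Delta-(1-\E\beta^{\tau_y})v_\beta\ge\beta\delta\Delta-t_*(1-\beta)v_\beta .
\]
Along a sequence $\beta\to1$, the numbers $(1-\beta)v_\beta$ converge to some $\theta\in[0,D_*]$, and $H_\beta-v_\beta$ converges pointwise to some $H$. Each state has finitely many successors, so \eqref{eq-bell} holds in the limit. The stated bounds follow because $\theta\le Gt_*$.

\section{Proof of Theorem \ref{th-opt}}\label{ap-opt}
\emph{The capped cost is exact.} Fix an admissible policy, and let $\bar z_t$ be the capped state. Put $e_t=(\Delta_t-m)^+$ and $\Psi_t=e_tL(X_t,\hat X_t)$, with $\Psi_t=0$ when $\Delta_t=0$. If no delivery occurs and the source moves to $x'\ne\hat X_t$, then
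\[
e_{t+1}=e_t+\big(\min\{\Delta_t,m\}+g(x',\hat X_t)-m\big)^+ .
\]
Otherwise $e_{t+1}=0$, since $m\ge G$. As $e_t>0$ forces $a_t=1$, the equation for $L$ gives
\[
\E[\Psi_{t+1}\mid z_t,a_t]-\Psi_t=c(\bar z_t,a_t)-\Delta_t .
\]
By \eqref{eq-tail}, $\E\Psi_t$ is bounded. So $c$ and $\Delta$ have the same long-run average.

Under an admissible stationary policy, each state $(x,x,0)$ is accessible from every state. Indeed, the source can move to $x$ and stay there until, if necessary, a forced attempt succeeds. The capped chain therefore has a unique stationary law. It follows that any $\xi$ satisfying the equalities in \eqref{eq-lp} is the state--action law of every admissible stationary policy that agrees with $\xi$ on its support.

\emph{The values agree.} Let $\theta_m(\lambda)$ be the minimum of $\sum\xi(z,a)(c(z,a)+\lambda a)$ under those equalities. By the preceding step and \eqref{eq-gap}, $\theta_m\ge\theta$. For $\lambda\le\Lambda$, the policy $\psi_\lambda$ is admissible, so $\theta_m(\lambda)=\theta(\lambda)$.

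The rate $R$ of $\psi_\Lambda$ is below $\alpha$, so \eqref{eq-lp} is feasible. By linear programming duality, its value is $\max_{\lambda\ge0}[\theta_m(\lambda)-\lambda\alpha]$. Since $\theta_m(\lambda)\le\theta_m(\Lambda)+(\lambda-\Lambda)R$, the maximum is attained at some $\lambda^*\le\Lambda$. The value is thus $\theta(\lambda^*)-\lambda^*\alpha$. By \eqref{eq-gap}, every policy with $\bar R\le\alpha$ has at least this AoII. Therefore
\begin{equation}\label{eq-dual}
\bar\Delta^*(\alpha)=\theta(\lambda^*)-\lambda^*\alpha ,
\end{equation}
and the policy of an optimal $\xi$ attains it. If $\lambda^*>0$, \eqref{eq-gap} forces its rate to equal $\alpha$. If $\lambda^*=0$, it is optimal without the constraint.

\emph{The structure.} Take $\Gamma$ at $\lambda^*$. For the policy of $\xi$, the last term in \eqref{eq-gap} vanishes. Hence $\xi(z,1)>0$ implies $\Gamma(z)\ge0$, and $\xi(z,0)>0$ implies $\Gamma(z)\le0$. Since $\Gamma$ is strictly increasing in $\Delta$, $\xi$ never idles above $n_{xy}$. By definition, it never transmits below $n_{xy}$.

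Suppose that the vertex $\xi$ charges $r$ states. The constraint columns of its positive variables are linearly independent. They vanish in the balance rows of uncharged states, and the other $r$ balance rows sum to zero. With the two remaining rows, their rank is at most $r+1$. So at most one state uses both actions. The policy in the theorem agrees with $\xi$ on its support and is therefore optimal.

For the ring, $H_\beta$ is invariant under rotations and reflections, so $H$ and $\Gamma$ depend only on $(d,\Delta)$. The same argument applies with \eqref{eq-lp} written on these pairs.

\section{Proof of Theorem \ref{th-delay}}\label{ap-delay}
In this appendix, $O(1)$ is uniform in $\lambda$ and $\Delta$. A lap of the source lasts $29$ slots on average, so $\E_1\tau_1=29/5$, while $\E_1\tau_2=5$. If $Z_y$ is the time spent outside $y$ in a lap, then $D_y=\E[Z_y(Z_y+1)]/58$. Stochastic comparison gives $D_y>D_1$ for $y\ne1$.

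Let $\zeta$ be the first slot $t\ge1$ with $\Delta_t=0$. In any seven slots, with probability bounded below, all attempts fail and the source visits the estimate. So $\zeta$ has a geometric tail, uniformly over states and policies.

Appendix~\ref{ap-bell} now applies with two changes. In the slope and lower bounds, use $\zeta$ in place of $\tau_y$. In the upper bound, idle after the delivery until the source is next at $x^*$; the total duration has a bounded second moment. We obtain a solution of \eqref{eq-bell} in which
\[
\Gamma(x,y,\Delta)=p_s[H(x,y,\Delta)-H(x,x,\Delta)]-\lambda .
\]
Here $H$ is non-decreasing and Lipschitz in $\Delta$, $0\le\theta\le D_1$, $\min h=0$ and $h\le\lambda/p_s+O(1)$. Identity \eqref{eq-gap} holds as before. Stopping its one-step form at $\zeta$ gives
\begin{equation}\label{eq-rep}
H(x,y,\Delta)=\min_\phi\E\Big[(\zeta-1)\Delta+\lambda\sum_{t=1}^{\zeta-1}a_t+h(X_\zeta)\Big]+O(1).
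\end{equation}
Let $\psi$ transmit exactly when $\Gamma>0$.

\emph{Very large AoII.} For $x\ne y$, \eqref{eq-rep} gives $H(x,y,\Delta)\ge\frac34\Delta-O(1)$. Constant transmission clears the AoII with probability at least $3/8$ per slot. Hence $H(x,x,\Delta)\le\frac14\cdot\frac83\Delta+O(1+\lambda)$. For fixed $\lambda$ and $x\ne y$, it follows that $\Gamma(x,y,\Delta)\to\infty$ as $\Delta\to\infty$.

\emph{Small AoII.} Run $\psi$ from $(y,y,0)$ with $y\ne1$. The time $\rho$ of the first delivery has a geometric tail, by the previous step. Optional stopping gives
\[
h(y)\ge\E\sum_{t=1}^\rho(\Delta_t-\theta)+\frac\lambda{p_s}+\E h(X_\rho),
\qquad
\E\sum_{t=1}^\rho(\Delta_t-D_y)=-\E F(z_\rho).
\]
Since $\Delta_\rho^2\le2\sum_{t\le\rho}\Delta_t$, \eqref{eq-sum} gives $\E\Delta_\rho\le\sqrt{2t_*\E\rho}$. Therefore
\[
h(y)\ge\frac\lambda{p_s}+(D_y-D_1)\E\rho-O\big(\sqrt{\E\rho}\big)+\E h(X_\rho).
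\]
Thus $h(y)\ge\lambda/p_s-O(1)$ for every $y\ne1$. Comparing with the upper bound on $h$, we also get $\E\rho=O(1)$ and $\E h(X_\rho)=O(1)$. Hence $\Pr(X_\rho\ne1)=O(1/\lambda)$.

Take $y=2$ and $\lambda$ large. With positive probability, $X_\rho=1$ and $\Delta_\rho\le\rho\le2\E\rho$. So there is $u_1$ with $6\le u_1=O(1)$ and $\Gamma(1,2,u_1)>0$.

\emph{Intermediate AoII.} Idling in \eqref{eq-rep} gives $H(1,2,\Delta)\le4\Delta+\lambda/p_s+O(1)$. From $(1,1,\Delta)$, we have $\zeta=\tau_1$ unless an attempt precedes $\tau_1$. If that event has probability $q$, then $\E\zeta\ge29/5-t_*q$, and the attempts cost at least $\lambda q$. Hence $H(1,1,\Delta)\ge\frac{24}5\Delta-O(1)$ for $\Delta\le\lambda/t_*$. In this range,
\[
\Gamma(1,2,\Delta)\le-\tfrac25\Delta+O(1).
\]
Fix $\lambda$ so large that $\Gamma(1,2,u_2)<0$ for some $u_2>u_1$.

\emph{The budget.} Let $\alpha$ be the rate of $\psi$, which is positive by the first step. By \eqref{eq-gap}, $\psi$ is optimal at this budget, and every optimal policy has zero average gap $\Gamma^+-a\Gamma$.

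Consider a policy of the kind in the theorem, after any history. With probability bounded below, the source goes to $2$ and stays for a fixed long time, so that either the estimate is correct or $\Gamma\ge1$. In the latter case the policy either incurs a gap of at least one, or transmits and reaches $(2,2,0)$ with probability $3/8$.

From $(2,2,0)$, for each $i\in\{1,2\}$, with probability bounded below all attempts fail and the source first enters state $1$ with AoII $u_i$. The retransmission count is then zero. The threshold in force either idles at $u_1$ or transmits at $u_2$. So in every block of some fixed length, the policy incurs a fixed positive gap with probability bounded below. It is not optimal.

\section{Proof of Theorem \ref{th-low}}\label{ap-low}
Freeze the estimate at $y$ and start from $(y,y,0)$. Let $q_{xy}(u)$ be the expected number of slots before $\tau_y$ in which $X=x$ and $\Delta\ge u$.

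\begin{lemma}\label{le-exc}
For $u\ge0$, such a slot occurs with probability at least $ce^{-\gamma_{xy}u}$, where $c>0$ does not depend on $u$. For each $0<\gamma'<\gamma_{xy}$, we have $q_{xy}(u)=O(e^{-\gamma'u})$. If the support of $P$ is symmetric, $\gamma'=\gamma_{xy}$ is allowed.
\end{lemma}
\begin{proof}
A path that avoids $y$ and ends at $x$ stays in $\cS_{xy}$. For $\gamma'<\gamma_{xy}$, the powers of \eqref{eq-tilt} are summable. So $\sum_t\E[e^{\gamma'\Delta_t};\,t<\tau_y,X_t=x]$ is finite, which gives the upper bound.

At $\gamma=\gamma_{xy}$, some irreducible block $\mathcal C$ of \eqref{eq-tilt} has spectral radius one. If $r$ is its positive right eigenvector, then $P_{ij}e^{\gamma g(j,y)}r_j/r_i$ is a stochastic matrix on $\mathcal C$. Up to constant factors, a path in $\mathcal C$ with total mismatch $v$ has original probability $e^{-\gamma v}$ times its probability under this matrix.

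For the lower bound, enter $\mathcal C$ along a fixed path, stay until the mismatch accumulated there first exceeds $u$, and go to $x$ along a fixed path avoiding $y$. The overshoot is at most $G$, so this has probability at least $ce^{-\gamma u}$.

If the support is symmetric, then $\mathcal C=\cS_{xy}$. A path takes each AoII value at most once, so $q_{xy}(u)=O(\sum_{v\ge u}e^{-\gamma v})$.
\end{proof}

\emph{Converse.} Fix exponents $\gamma'_{xy}$ allowed by Lemma~\ref{le-exc}, and take the policy of Theorem~\ref{th-opt}. Put $\nu_y=\Pr(\hat X=y)$ and $f_{yx}=\Pr(a=1,X=x,\hat X=y)$. Each estimate is entered as often as it is left, so $f$ is a circulation of total mass at most $\alpha$.

Decompose according to the last slot that ended with both the source and the estimate at $y$. This gives $\Pr(X=x,\hat X=y,\Delta\ge u)\le\nu_yq_{xy}(u)$. Hence, for every $u\ge0$,
\[
\E[a\Delta;\,X=x,\hat X=y]\le uf_{yx}+O\big(\nu_ye^{-\gamma'_{xy}u}\big).
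\]
For $y\in\cB$, take $u=\ln(1/\alpha)/\gamma'_{xy}$. For $y\notin\cB$, take $u$ to be a constant so large that the second terms contribute at most $(D_y-D_*)\nu_y$ in \eqref{eq-save}. We obtain
\[
\bar\Delta^*(\alpha)\ge D_*-p_s\ln(1/\alpha)\sum_{y\in\cB}\sum_{x\ne y}f_{yx}\frac{\E_x\tau_y-1}{\gamma'_{xy}}-O(\alpha).
\]
A circulation is a non-negative combination of simple cycles. So the double sum is at most $\alpha W\max_{x\ne y}(\gamma_{xy}/\gamma'_{xy})$. Let $\gamma'_{xy}\uparrow\gamma_{xy}$ after $\alpha\to0$. In the symmetric case, take $\gamma'_{xy}=\gamma_{xy}$.

\emph{Achievability.} Take a cycle $y_1,\dots,y_j$ attaining $W$, and a large constant $K$. With estimate $y_i$, transmit exactly when $X=y_{i+1}$ and $\Delta\ge u_i$, where
\[
u_i=\frac{\ln(1/\alpha)-K}{\gamma_{y_{i+1}y_i}}\quad(y_i\in\cB),\qquad u_i=0\quad(y_i\notin\cB).
\]
With an estimate off the cycle, transmit when $X=y_1$.

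By Lemma~\ref{le-exc} and Wald's identity, an estimate $y_i\in\cB$ is held for a mean time at most $Ce^{-K}/\alpha$, with $C$ independent of $K$ and $\alpha$. The other estimates are held for a mean time $O(1)$. Each change takes $1/p_s$ attempts on average. For $K$ large and $\alpha$ small, the rate therefore satisfies $R\ge\alpha$. Each edge receives rate $R/j$, and $\Pr(\hat X\notin\cB)=O(R)$. By \eqref{eq-save},
\[
\bar\Delta\le D_*-R\big[p_sW\ln(1/\alpha)-O(1)\big].
\]
At time zero, choose this policy with probability $\alpha/R$. Otherwise deliver one value in $\cB$ and stay silent. The resulting rate is $\alpha$, and the AoII is at most $D_*-p_sW\alpha\ln(1/\alpha)+O(\alpha)$.

\section{Proof of Corollary \ref{co-thr}}\label{ap-thr}
On the ring, $\pi$ is uniform and $\E_x\tau_y=d(2M-d)/(2p)$ at distance $d\ge1$. Summing \eqref{eq-D} gives $D_*=M(5M^2+1)/(24p)$. By symmetry, $\cB=\cS$ and $\gamma_{xy}=\gamma$. Two antipodal states form a best cycle, so $W=(M^2/(2p)-1)/\gamma=\omega_M/\gamma$. Theorem~\ref{th-low} gives the first claim.

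By \eqref{eq-gap} and \eqref{eq-dual}, $\bar\Delta^*(\alpha')\ge\bar\Delta^*(\alpha)-\lambda^*(\alpha'-\alpha)$ for every $\alpha'$. Taking $\alpha'=2\alpha$ and $\alpha'=\alpha/2$ yields
\[
c\triangleq\lambda^*/p_s=W\ln(1/\alpha)+O(1).
\]
Put $K=\Gamma/p_s$ and $\varphi(u)=\min\{u,p_fu\}$. For $1\le i\le M$, \eqref{eq-bell} becomes
\[
K(i,\Delta)=-\theta-cQ_{i,0}+\sum_{j\ge1}Q_{i,j}\big[\Delta+j+\varphi(K(j,\Delta+j))\big].
\]
By Lemma~\ref{le-bell}, $K(\cdot,\Delta)$ therefore solves
\begin{equation}\label{eq-frozen}
v(i)=-cQ_{i,0}+\sum_{j\ge1}Q_{i,j}\big[\Delta+\varphi(v(j))\big]
\end{equation}
up to an error bounded uniformly in $c$ and $\Delta$. The function $\varphi$ is $1$-Lipschitz, and $(Q_{i,j})_{i,j\ge1}$ has spectral radius below one. So $K(\cdot,\lceil\Delta\rceil)$ is within $O(1)$ of any exact solution of \eqref{eq-frozen}, for real $\Delta>0$.

Fix $d$. Define $U(d)=1$ and
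\[
U(j)-U(j-1)=\eta_d+\frac{d-j+1}p\quad(1\le j\le d),
\]
\[
U(j)=\frac1{p_s}-\frac{p_f}{p_s}\,\frac{\cosh(\kappa(M-j))}{\cosh(\kappa(M-d))}\quad(j>d),
\]
with $U(j)=1$ for $j>d$ if $p_f=0$. Then $U$ is non-decreasing and $U(0)=-\omega_d$. From \eqref{eq-Q}, $(QU)(j)=U(j)-1\le0$ for $1\le j\le d$. For $j>d$, we have $(QU)(j)\ge1$ and $U(j)=1+p_f(QU)(j)$.

Thus $U=1+\varphi(QU)$ on $\{1,\dots,M\}$. It follows that $v=(c/\omega_d)QU$ solves \eqref{eq-frozen} at $\Delta=c/\omega_d$, and $v(d)=0$. So $K(d,\lceil c/\omega_d\rceil)=O(1)$. The increments of $K(d,\cdot)$ are at least $\delta$, so its sign changes at $c/\omega_d+O(1)$.

Follow $\xi$ on its support, and elsewhere transmit exactly when $\Gamma>0$. By Appendix~\ref{ap-opt}, this is an optimal policy of the required form. Its thresholds are $c/\omega_d+O(1)$.

\section{Proof of Theorem \ref{th-large}}\label{ap-large}
\subsection{Bounds on the constant}
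Let $\mathcal L$ be the local time for which $|B|-\mathcal L$ is a martingale. Let $\mathbf n$ be the corresponding excursion measure of $|B|$, so that excursions reaching height $x$ have mass $1/x$. We use the compensation formula \cite[Ch.~XII]{ry}: the expected sum of a non-negative functional $\Phi$ over the excursions begun before a stopping time $\tau$ is $\mathbf n(\Phi)\,\E\mathcal L_\tau$. Brownian scaling gives
\[
\mathbf n(\text{time spent with }A\le a)=c_1a^{1/3},\qquad
\mathbf n(\text{total area}>a)=c_2a^{-1/3}.
\]

The constants come from the classical link between Brownian areas and the Airy function; see \cite{janson}. Start at $x>0$ with zero area, and let $\zeta$ be the hitting time of $0$. By the Feynman--Kac formula, $\E_xe^{-A_{\zeta-}/2}=\mathrm{Ai}(x)/\mathrm{Ai}(0)$. Likewise, $u(x)=\E_x\int_0^\zeta e^{-A_t/2}dt$ is the bounded solution of $u''-xu=-2$ with $u(0)=0$. Multiplying by $\mathrm{Ai}$, integrating, and using $\int_0^\infty\mathrm{Ai}=1/3$ gives $u'(0)=2/(3\mathrm{Ai}(0))$.

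Apply the Markov property under $\mathbf n$ at height $x$, and let $x\downarrow0$. This gives
\[
2^{1/3}\Gamma_{\!E}(4/3)\,c_1=\frac2{3\mathrm{Ai}(0)},\qquad
2^{-1/3}\Gamma_{\!E}(2/3)\,c_2=-\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)} .
\]
Since $\mathrm{Ai}(0)=3^{-2/3}/\Gamma_{\!E}(2/3)$ and $\mathrm{Ai}'(0)=-3^{-1/3}/\Gamma_{\!E}(1/3)$,
\[
c_1=\Big(\frac43\Big)^{1/3}\frac{\Gamma_{\!E}(2/3)}{\Gamma_{\!E}(4/3)},\qquad
\frac{c_1}{c_2}=6^{1/3}\Gamma_{\!E}(2/3).
\]

For the lower bound, scale so that $\E\tau=1$. Then $\E\mathcal L_\tau=\E|B_\tau|\le1$, so the expected time before $\tau$ with $A\le a$ is at most $c_1a^{1/3}$. Hence
\[
\E I_\tau\ge\int_0^\infty(1-c_1a^{1/3})^+da=\frac1{4c_1^3}.
\]
For the upper bound, stop when $A$ first reaches $1$. Then $\E\mathcal L_\tau=1/c_2$, and the expected time with $A\le a$ is $(c_1/c_2)a^{1/3}$ for $a\le1$. So $\E\tau=c_1/c_2$ and $\E I_\tau=\E\tau/4$. Truncating $\tau$ and using monotone convergence gives $C_*\le\frac14(c_2/c_1)^{3/2}$. These are the stated bounds.

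\subsection{One interval between deliveries}
Put $\sigma=\sqrt{2p}$, $T=1/(p_s\alpha)$ and $\vartheta=5C_*/2$. Let $S$ be the walk on $\mathbb Z$ started at $0$. Let $J_t$ be the sum of its AoII over slots $1,\dots,t$, with the estimate frozen at $0$. Using linear interpolation, set
\[
S^T_t=\frac{S_{Tt}}{\sigma\sqrt T},\qquad J^T_t=\frac{J_{Tt}}{\sigma T^{5/2}} .
\]
Stopping times of $S$ may use any filtration in which the future steps are independent of the past.

\begin{lemma}\label{le-stop}
Let $T\to\infty$.
\begin{itemize}
\item[(a)] For fixed $K$, uniformly over stopping times $\tau\le KT$, we have $\E[\vartheta\tau/T-J^T_{\tau/T}]\le\vartheta-C_*+o(1)$.
\item[(b)] For each $\varepsilon>0$ there are stopping times $1\le\tau_T=O(T)$ such that, for large $T$, $\E\tau_T\ge T$ and $\E J^T_{\tau_T/T}\le C_*+\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
By Donsker's theorem and the Skorokhod representation, we may suppose that $S^T\to B$ uniformly on $[0,K]$. For fixed $t>0$, almost surely $B_t\ne0$ and $B$ takes both signs in every neighborhood of its last zero before $t$. The walk cannot jump over $0$, so its rescaled last zero converges to that of $B$. Its rescaled AoII thus converges to $A_t$ for almost every $t$. Dominated convergence gives $J^T\to I$ uniformly. Moreover, $J^T_K=O(\max_{t\le K+1}|S^T_t|)$ is bounded in $L^2$.

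For (a), take any sequence of stopping times, and a subsequence along which $(S^T,J^T,\tau/T)$ converges in law to $(B,I,\tau')$. Independence survives weak limits. So the increments of $B$ after $t$ are independent of the pair $(B|_{[0,t]},\min\{\tau',t\})$. In the right-continuous filtration generated by these pairs, $B$ is a Brownian motion and $\tau'$ is a stopping time. By uniform integrability, the expectations converge to
\[
\vartheta\E\tau'-\E I_{\tau'}\le\sup_{t\ge0}(\vartheta t-C_*t^{5/2})=\vartheta-C_* .
\]

For (b), scaling gives a bounded Brownian stopping time with $\E\tau>1$ and $\E I_\tau<C_*+\varepsilon$. Round it up to a fine grid $0<t_1<\dots<t_j$. Given $B$, the probability of stopping at $t_i$, when not stopped earlier, is a function of $B|_{[0,t_i]}$. Approximate these functions in $L^1$ by continuous functions with values in $[0,1]$, keeping the last equal to one. Both strict inequalities persist. Apply these probabilities to $S^T$ in the slots $\lceil Tt_i\rceil$. Weak convergence and uniform integrability complete the proof.
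\end{proof}

\subsection{Achievability}
The ring and the path are images of the walk on $\mathbb Z$ under maps that do not increase distances. The transmitter can construct this lifted walk causally, tossing a fair coin when the direction of a step is ambiguous. The true AoII never exceeds that of the lifted walk.

After each delivery, restart $S$, wait until $\tau_T$, and then transmit until a delivery occurs. A cycle has $1/p_s$ attempts on average and mean length at least $T$, so the rate is at most $\alpha$. The slots after $\tau_T$ are geometric in number and add $O(T^{3/2})$ to the expected cost of a cycle. The renewal-reward theorem gives
\[
\bar\Delta^*(\alpha)\le(C_*+\varepsilon+o(1))\,\sigma T^{3/2}.
\]

\subsection{Converse}
Put $\theta_T=\vartheta\sigma T^{3/2}$. The next lemma controls long intervals without a delivery.

\begin{lemma}\label{le-long}
There is a constant $C_1$ such that the following holds when $T$ and $N/\sqrt T$ are large. From any state, if $\tau$ is a bounded stopping time and the estimate is constant in slots $1,\dots,\tau$, then
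\[
\E\sum_{t=1}^\tau(\theta_T-\Delta_t)\le C_1\sigma T^{5/2}.
\]
\end{lemma}
\begin{proof}
Divide time into windows of $3\ell$ slots, where $\ell=\lceil bT\rceil$ and $b$ is a constant. Call a window \emph{good} if the source stays within $\sigma\sqrt\ell$ of its starting point during the first third, and at distance at least $3\sigma\sqrt\ell$ from it during the last third.

Given the past, a window is good with probability at least an absolute constant $c_0>0$. To see this, apply Donsker's theorem to the lifted walk. In the last third, require a displacement between $3\sigma\sqrt\ell$ and $4\sigma\sqrt\ell$, directed toward the farther endpoint in the case of the path.

In a good window, any constant estimate has mismatch at least $\sigma\sqrt\ell$ throughout the first or the last third. The total AoII of the window is then at least $Z=\sigma\ell^{5/2}/2$. Choose $b$ so that $c_0Z\ge3\ell\theta_T$.

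Let $\nu=\lceil\tau/(3\ell)\rceil$. Whether a window is among the first $\nu$ is known before it starts. So on average at least $c_0\E\nu$ of these windows are good, and all but the last are completed by time $\tau$. The expected sum is at most $3\ell\theta_T\E\nu-Z(c_0\E\nu-1)\le Z$.
\end{proof}

Fix $K$ and a policy with $\bar R\le\alpha$. Cut the slots $1,\dots,n$ into cycles, each ending at a delivery or at $n$. The expected number of cycles is at most $n/T+o(n)$. Call the first $\lfloor KT\rfloor$ slots of a cycle its \emph{head}, and the rest its \emph{tail}. Choose $r$ with $r/\sqrt T\to\infty$ and $r/N\to0$. We split $\E\sum_{t\le n}(\theta_T-\Delta_t)$ into three parts.
\begin{itemize}
\item \emph{Tails.} At most $n/\lfloor KT\rfloor$ tails are non-empty, and each starts at a stopping time. By Lemma~\ref{le-long}, they contribute at most $C_1\sigma T^{5/2}n/\lfloor KT\rfloor$.
\item \emph{Heads that start within $r$ of an endpoint of the path.} In a slot of such a head, either the source is within $2r$ of an endpoint, or the lifted walk has moved by at least $r$ within the last $KT$ slots. By the form of $\pi$ and Kolmogorov's inequality, these slots have long-run frequency $O(r/N+KT/r^2)=o(1)$. Each contributes at most $\theta_T$.
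\item \emph{All other heads.} Here the AoII equals that of $S$ until $|S|$ reaches $r$. This happens within $KT$ slots with probability $o(1)$. By the $L^2$ bound on $J^T_K$ and Lemma~\ref{le-stop}(a), each such head has conditional expected contribution at most $(\vartheta-C_*+o(1))\sigma T^{5/2}$.
\end{itemize}
Since $\vartheta-C_*>0$, we may use the upper bound on the number of cycles. Dividing by $n$ and letting $n\to\infty$ gives
\[
\theta_T-\bar\Delta\le\big(\vartheta-C_*+C_1/K+o(1)\big)\sigma T^{3/2},
\]
uniformly over policies with $\bar R\le\alpha$. Thus $\bar\Delta^*(\alpha)\ge(C_*-C_1/K-o(1))\sigma T^{3/2}$. Letting $K\to\infty$ completes the proof.

\end{document}
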